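# A Short Proof of the Risk Bound for Uniform Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feuerverger, Kim and Sun (2008) constructed a Fourier estimator of a density observed with known uniform error. They proved that its mean integrated squared error is $O(n^{-2s/(2s+3)})$ when the density has Sobolev smoothness $s>1/2$, the bandwidth is suitably chosen, and both the density and a fixed auxiliary distribution have finite variance. We give a simpler proof for the same estimator. Its correction term amounts to shifting each observation by an even integer, so the variance bound reduces to $|\sin Nt|\le |N||\sin t|$ for integers $N$. The resulting risk bound is explicit and holds for all $n$ and all $s>0$. For the boxcar window, first moments suffice. Under finite variance, the auxiliary distribution may also be a Gaussian fitted to the data.

*AMS Subject Classification:* Primary 62G20. Secondary 62G07.

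*Key-words:* Aliasing; deconvolution; empirical characteristic function; rounding; uniform error.

## 1. Introduction and summary

A density observed through additive noise is usually estimated by dividing the empirical characteristic function by the characteristic function of the noise. For noise uniform on $[-1,1]$ the divisor is $\sin(t)/t$, which has infinitely many zeros. Feuerverger, Kim and Sun [7] subtract from the numerator an interpolating series, the *corrector*, which makes it vanish at the same points. Their Theorem 3.1 states that, under variance conditions, the zeros then cost nothing in the rate of convergence.

Other estimators have been studied for this problem. Hall and Meister [9] use a ridge parameter. Groeneboom and Jongbloed [8] and Delaigle and Meister [5] treat densities with a finite left endpoint. Van Es [6] combines two one-sided inversion formulas, and expands the integrated risk for twice differentiable densities with a finite mean, given a suitable pilot estimator. Bonnet, Lacour, Picard and Rivoirard [3] give a short variance calculation for a related estimator of a Poisson intensity, with loss restricted to a bounded interval. Belomestny and Goldenshluger [1] use Laplace transforms to obtain standard rates, under moment conditions, for a broad class of errors.

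For the estimator of [7], the only earlier proof known to us is the original one. It expands the variance as a double series of covariances, regroups this into three terms, and uses periodicity to reduce to a single zero. It then isolates the singular summands, applies two Taylor expansions, and bounds the two remaining series. The proof below needs none of these steps. We sum the corrector in closed form before taking any variance, and one line of inequalities then treats all frequencies at once.

The Fourier series that sums the corrector is the classical device for studying aliasing in the sampling theorem; see Brown [4] and Boas [2]. The connection between the corrector and sampling series is already made in [7], and the treatment of the bias is standard. Our contribution is to read the sum as a conditional expectation and to bound the variance from it.

Section 2 fixes the setting. Section 3 contains the theorem and its complete proof. Section 4 gives two extensions, on which that proof does not depend. Like Theorem 3.1 of [7], our theorem is an upper bound; minimax lower bounds are not considered.

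We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and $\operatorname{sinc}(t)=\sin(t)/t$, with $\operatorname{sinc}(0)=1$. For complex $V$, $\operatorname{Var}V=\mathbb E|V-\mathbb EV|^2$. The relation $b_n\ll c_n$ means $b_n=O(c_n)$, and $b_n\asymp c_n$ means that it holds in both directions. Series over the integers are limits of symmetric partial sums.

## 2. Preliminaries

### 2.1. The estimator

We observe independent copies $Y_1,\dots,Y_n$ of $Y=X+\varepsilon$, where $\varepsilon$ is uniform on $[-1,1]$ and independent of $X$. Any other known width reduces to this one by scaling. The characteristic function of $Y$ and its empirical version are

$$\varphi(t)=\varphi_X(t)\operatorname{sinc}(t),\qquad \varphi_n(t)=\frac1n\sum_{j=1}^n e^{itY_j}.$$

The density $f_X$ belongs to the Sobolev class $\Theta_s(Q)$ if

$$\|f_X^{(s)}\|^2=\frac1{2\pi}\int |t|^{2s}|\varphi_X(t)|^2\,dt\le Q .$$

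Choose a characteristic function $\varphi_X^\dagger$ and put $\varphi^\dagger=\varphi_X^\dagger\operatorname{sinc}$. With a window $W$ and a bandwidth $a_n>0$, the estimator of [7] is

$$\hat f_X(x)=\frac1{2\pi}\int\frac{\Phi_n(t)}{\operatorname{sinc}(t)}\,W(a_nt)\,e^{-itx}\,dt, \tag{2.1}$$

understood as an inverse Fourier transform in $L^2$, where

$$\Phi_n(t)=\varphi_n(t)-\sum_{k\ne0}\varphi_n(k\pi)\,\varphi^\dagger(t-k\pi). \tag{2.2}$$

We allow any measurable window such that

$$|1-W(u)|\le A|u|^s\quad\text{for all }u,\qquad B=\int u^2|W(u)|^2\,du<\infty. \tag{2.3}$$

The proof in [7] uses the boxcar $W=1_{[-1,1]}$, for which $A=1$ and $B=2/3$. As in that proof, $\varphi_X^\dagger$ is nonrandom, except in subsection 4.2. We let $Z$ be a random variable with characteristic function $\varphi_X^\dagger$, independent of $(X,\varepsilon)$.

### 2.2. A Fourier series

We use the Dirichlet–Jordan theorem (Zygmund [11], Chapters II and III): if a periodic function has bounded variation over a period, then its Fourier partial sums are uniformly bounded and converge everywhere to the mean of its one-sided limits.

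Let $[v]$ denote an integer nearest to $v$. For fixed $t$, the function $u\mapsto e^{it(u-2[u/2])}$ is the extension of $e^{itu}$ from $(-1,1)$ with period 2. Its Fourier coefficients are $\frac12\int_{-1}^1e^{i(t-k\pi)u}\,du=\operatorname{sinc}(t-k\pi)$. Hence, unless $u$ is an odd integer,

$$e^{it(u-2[u/2])}=\sum_{k\in\mathbb Z}e^{ik\pi u}\operatorname{sinc}(t-k\pi), \tag{2.4}$$

and the partial sums are bounded uniformly in $u$.

## 3. Uniform deconvolution

### 3.1. Motivation for the proof

Move $Y$ by an even integer until it lies within distance 1 of $Z$. The result is

$$Y-2N,\qquad\text{where}\quad N=\Big[\frac{Y-Z}{2}\Big]. \tag{3.1}$$

The difference $e^{itY}-e^{it(Y-2N)}$ has modulus $2|\sin Nt|$. Since $N$ is an integer, this can be divided by $\sin t$ without creating a singularity. We shall see that, apart from a nonrandom term, $\Phi_n(t)$ is an average of such differences.

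### 3.2. Mean integrated squared error bound

**Theorem 3.1.** *Let $s>0$ and $f_X\in\Theta_s(Q)$, and let $W$ satisfy* (2.3). *Suppose that $\varphi_X^\dagger$ is nonrandom and that $X$ and $Z$ have finite variance. Then for all $n\ge1$ and $a_n>0$,*

$$\mathbb E\|\hat f_X-f_X\|^2\le A^2Q\,a_n^{2s}+\frac{2B\,\mathbb E(Y-Z)^2}{\pi\,n\,a_n^3}. \tag{3.2}$$

*In particular, if $a_n\asymp n^{-1/(2s+3)}$, then $\mathbb E\|\hat f_X-f_X\|^2\ll n^{-2s/(2s+3)}$.*

Theorem 3.1 of [7] is the last assertion with $s>1/2$.

### 3.3. Proof of Theorem 3.1

We need the mean and variance of $\Phi_n(t)$.

**Lemma 3.2.** *For every real $t$ we have $\mathbb E\Phi_n(t)=\varphi(t)$ and*

$$n\operatorname{Var}\Phi_n(t)\le4\,\mathbb E\sin^2(Nt)\le4\sin^2(t)\,\mathbb E(Y-Z)^2. \tag{3.3}$$

*No moment condition is needed if the last expression is allowed to be infinite.*

*Proof.* Since $Y-Z$ has a density, it is almost surely not an odd integer. Put $u=Y-Z$ in (2.4), multiply by $e^{itZ}$, and average over $Z$. Bounded convergence gives

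$$\mathbb E\big\{e^{it(Y-2N)}\mid Y\big\}=\sum_{k\in\mathbb Z}e^{ik\pi Y}\varphi^\dagger(t-k\pi),$$

again with bounded partial sums. We may therefore take expectations in (2.2) term by term. As $\varphi(k\pi)=0$ for $k\neq0$, this gives $\mathbb E\Phi_n(t)=\varphi(t)$.

The term $k=0$ of the displayed series is $\varphi^\dagger(t)$. Thus $\Phi_n(t)-\varphi^\dagger(t)$ is the average of $n$ independent copies of $\mathbb E\{e^{itY}-e^{it(Y-2N)}\mid Y\}$, and Jensen's inequality gives

$$n\operatorname{Var}\Phi_n(t)\le\mathbb E\big|e^{itY}-e^{it(Y-2N)}\big|^2=4\,\mathbb E\sin^2(Nt)\le4\sin^2(t)\,\mathbb EN^2 .$$

Finally $|N|\le|Y-Z|$, because $N$ is at least as close to $(Y-Z)/2$ as $0$ is. $\square$

By Plancherel's formula and the first assertion of the lemma,

$$2\pi\,\mathbb E\|\hat f_X-f_X\|^2=\int|1-W(a_nt)|^2|\varphi_X(t)|^2\,dt+\int|W(a_nt)|^2\,\frac{t^2\operatorname{Var}\Phi_n(t)}{\sin^2t}\,dt. \tag{3.4}$$

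By (2.3), the first integral is at most $2\pi A^2Qa_n^{2s}$. By (3.3), the second is at most $4B\,\mathbb E(Y-Z)^2/(na_n^3)$. Their finiteness also shows that (2.1) is almost surely well defined. This proves (3.2), and for the stated bandwidth both terms are $O(n^{-2s/(2s+3)})$. $\square$

**Remark 3.3.** For fixed $\varphi_X^\dagger$, the bound is uniform over densities in $\Theta_s(Q)$ whose second moments are bounded by a given constant.

**Remark 3.4.** The representation also links (2.1) to the inversion formulas of [6] and [8]. For $N>0$,

$$\frac{e^{itY}-e^{it(Y-2N)}}{\operatorname{sinc}(t)}=2it\sum_{m=0}^{N-1}e^{it(Y-1-2m)} .$$

The sum runs over those of $Y-1,Y-3,\dots$ that exceed $Z$. For $N<0$ it has the opposite sign and runs over those of $Y+1,Y+3,\dots$ that lie below $Z$. Averaging over $Z$ thus weights the two one-sided formulas by a distribution function and its complement, as in the pilot estimator of van Es [6].

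## 4. Two extensions

### 4.1. First moments

It is remarked in [7] that the argument given there depends essentially on finite variance. The estimator itself needs less.

**Proposition 4.1.** *Let $s>0$, $f_X\in\Theta_s(Q)$ and $W=1_{[-1,1]}$. Suppose that $\varphi_X^\dagger$ is nonrandom and that $\mathbb E|X|$ and $\mathbb E|Z|$ are finite. Then*

$$\mathbb E\|\hat f_X-f_X\|^2\le Qa_n^{2s}+\frac{(4+2\pi a_n)\,\mathbb E|Y-Z|}{\pi\,n\,a_n^3},$$

*which is $O(n^{-2s/(2s+3)})$ when $a_n\asymp n^{-1/(2s+3)}$.*

*Proof.* Up to sign, $\sin(Nt)/\sin t$ is the sum of the exponentials $e^{i(|N|-1-2m)t}$, $0\le m<|N|$. These are orthogonal on any interval $I$ of length $\pi$, so

$$\int_I\frac{\sin^2(Nt)}{\sin^2t}\,dt=\pi|N|. \tag{4.1}$$

Put $T=1/a_n$. At most $2T/\pi+1$ such intervals are needed to cover $[-T,T]$. By the first inequality in (3.3), the second integral in (3.4) is therefore at most $4T^2(2T+\pi)\,\mathbb E|N|/n$. Now use $|N|\le|Y-Z|$. $\square$

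**Remark 4.2.** The condition on $X$ cannot be dropped from Proposition 4.1. Take $Z=0$, so that $N$ is a function of $Y$. The proof of Lemma 3.2 then gives

$$n\operatorname{Var}\Phi_n(t)=4\,\mathbb E\sin^2(Nt)-|\varphi_X(t)-1|^2\operatorname{sinc}^2(t).$$

If $\mathbb E|X|=\infty$, then $\mathbb E|N|=\infty$. By (4.1) with $I=[\pi,2\pi]$, the risk (3.4) is infinite whenever $a_n\le1/(2\pi)$.

### 4.2. Estimating the corrector

In [7] it is suggested that $\varphi_X^\dagger$ be fitted to the data, although the proof there treats it as nonrandom. The next result covers the suggested Gaussian choice, with mean zero or the sample mean, and with variance the positive part of the sample variance minus $1/3$.

**Proposition 4.3.** *Let $s>0$ and $f_X\in\Theta_s(Q)$, let $X$ have finite variance, and let $W$ satisfy* (2.3). *Let $\varphi_X^\dagger$ be the characteristic function of a distribution $F^\dagger$ that depends measurably on the data and satisfies, for a constant $C$,*

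$$\int z^2\,F^\dagger(dz)\le C\Big(1+\frac1n\sum_{j=1}^nY_j^2\Big). \tag{4.2}$$

*If $a_n\asymp n^{-1/(2s+3)}$, then $\mathbb E\|\hat f_X-f_X\|^2\ll n^{-2s/(2s+3)}$.*

*Proof.* Fix $t$. Write $\Delta g=n^{-1}\sum_jg(Y_j)-\mathbb Eg(Y)$ and

$$g_z(y)=e^{ity}-e^{itz}\sum_{k\in\mathbb Z}e^{ik\pi(y-z)}\operatorname{sinc}(t-k\pi).$$

By bounded convergence, $\Phi_n(t)-\varphi(t)=\int\Delta g_z\,F^\dagger(dz)$. Lemma 3.2 with $Z=0$ gives $\mathbb E|\Delta g_0|^2\le4\sin^2(t)\,\mathbb EY^2/n$.

To compare $g_z$ with $g_0$, put

$$R(y)=y-2[y/2],\qquad h_v(y)=e^{itR(y)}1\{R(y)<v\},\qquad M=\sup_v|\Delta h_v|.$$

Write $z=2m+r$ with $m$ an integer and $0\le r<2$. If neither $y$ nor $y-z$ is an odd integer, the point of $y+2\mathbb Z$ nearest to $z$ is $R(y)+2m+2\cdot1\{R(y)<r-1\}$. At such $y$, (2.4) gives

$$g_z-g_0=(1-e^{2imt})\,h_1+e^{2imt}(1-e^{2it})\,h_{r-1}.$$

Since $2|m|\le|z|+2$, it follows almost surely that

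$$|\Delta g_z|\le|\Delta g_0|+(|z|+4)\,|\sin t|\,M \tag{4.3}$$

whenever no $Y_j-z$ is an odd integer. At the remaining $z$, $\Delta g_z$ is the mean of its one-sided limits in $z$, so (4.3) holds there too.

We next bound $M$. The symmetrization inequality ([10], Lemma 6.3) states that, with independent random signs $\sigma_l$ independent of the data,

$$\mathbb E\sup_v\Big|\sum_{l\ne j}\{h_v(Y_l)-\mathbb Eh_v(Y)\}\Big|^2\le4\,\mathbb E\sup_v\Big|\sum_{l\ne j}\sigma_lh_v(Y_l)\Big|^2 .$$

Condition on the data and order the $R(Y_l)$. The sums on the right are then values of a martingale $S_0=0,S_1,\dots,S_{n-1}$ with increments of modulus 1. Doob's inequality, $\mathbb E\max_k|S_k|^2\le4\,\mathbb E|S_{n-1}|^2$, bounds the right side by $16n$. The omitted $j$th centered term has modulus at most 2, and the others are independent of $Y_j$. Hence, for every $j$,

$$\mathbb E(M^2\mid Y_j)\le(2+4\sqrt n)^2/n^2\le36/n .$$

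Combining this with (4.2) and (4.3), we obtain

$$\mathbb E|\Phi_n(t)-\varphi(t)|^2\le2\,\mathbb E|\Delta g_0|^2+2\sin^2(t)\,\mathbb E\Big\{M^2\!\int(|z|+4)^2F^\dagger(dz)\Big\}\le\frac{C'\sin^2t}{n},$$

where $C'$ depends only on $C$ and $\mathbb EY^2$. Finally, $2\pi\,\mathbb E\|\hat f_X-f_X\|^2$ is at most twice the right side of (3.4), with $\mathbb E|\Phi_n(t)-\varphi(t)|^2$ in place of the variance. The proof ends as in subsection 3.3. $\square$
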